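# Sharp exponents for feasible interior descent on quadratic programs with p negative eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study feasible sequences for quadratic programs over a polytope. A sequence need only obey a fixed fraction-to-the-boundary rule and stay, up to the stopping tolerance, in the initial level set. If the reduced Hessian has at most $p$ negative eigenvalues, the shortest such sequence attaining relative first-order accuracy $\epsilon$ has worst-case length $\epsilon^{-p/(p+2)}$, up to logarithmic factors. With $n$ variables, this length can be exponential in $\sqrt n$ even for $p=1$. From the analytic centre, and for fixed $p$, the worst case is instead $n^{p-1/2}$, up to factors polylogarithmic in $n$ and $1/\epsilon$. After scaling the objective, the lower bounds apply to the primal-dual algorithm of Conn, Gould and Toint with any Hessian modification. The upper bounds show that short sequences exist, but do not compute them efficiently.

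## 1 Introduction: the problem and the results

### 1.1 The problem

This paper concerns the number of steps that an interior method must take on the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1.1}$$

where $f$ is a quadratic function on $\mathbf R^n$ with gradient $g(x)$ and Hessian $H$.

The question comes from Conn, Gould and Toint (1996). They prove global convergence of a primal-dual method, but find it slow on quadratic programs with many negative eigenvalues. They attribute this to their simple Hessian modification, and call for a better treatment of negative curvature. They also ask why the central path seems to matter so much. We bound what any such treatment can achieve in terms of the number of negative eigenvalues, and measure what a centred start is worth.

Ye (1998) finds approximate critical points of (1.1) by an interior method whose cost is nearly linear in $1/\epsilon$. Vavasis (1992) approximates the global minimum by subdividing the negative eigenspace, an idea that we borrow in Section 3. Finding a critical point is CLS-complete (Fearnley, Goldberg, Hollender and Savani, 2024). Kontogiannis, Pagourtzis and Panageas (2026) show that this remains true with two negative eigenvalues, while one negative eigenvalue permits a polynomial-time algorithm. These results do not determine how many descent steps are unavoidable.

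The closest unconditional lower bound that we know is due to Bach, Disser, Huiberts and Mosis (2026). With one negative eigenvalue and $2d$ inequalities, they force the active-set method through $2^d$ vertices under every pivot rule. Their bound grows faster with the dimension than ours, but concerns a method that follows edges. Our steps may cross the interior in any direction, and our exponents are matched by upper bounds for every number of negative eigenvalues.

Let $F$ be the feasible set and $R=\max_Ff-\min_Ff$. We assume that

**AS1.** $F$ is bounded and contains a strictly positive point, $A$ has full rank, and $R>0$;

**AS2.** the restriction of $H$ to the nullspace of $A$ has at most $p$ negative eigenvalues, where $p\ge1$.

### 1.2 Admissible sequences

For $x\in F$, define

$$\chi(x)=\max_{x'\in F}\langle g(x),x-x'\rangle .$$

By duality, this is the least complementarity $\langle x,z\rangle$ over all $z\ge0$ with $g(x)-z$ in the range of $A^T$. Given $\epsilon\in(0,\frac12]$, we call $x$ *$\epsilon$-critical* if $\chi(x)\le\epsilon R$, and we write $\Lambda=\log_2(1/\epsilon)$.

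Fix $\omega\in(0,\frac12]$. A sequence in $F$ starting at $x_0>0$ is *admissible* if, for all $k$,

$$x_{k+1}\ge\omega x_k\quad\text{and}\quad f(x_k)\le f(x_0)+\epsilon R. \tag{1.2}$$

Let $N(x_0,\epsilon)$ be the least number of steps in an admissible sequence ending at an $\epsilon$-critical point. The steps may use complete knowledge of the problem and unlimited computation.

### 1.3 The results

Under AS1 and AS2, we obtain the following bounds on the worst-case value of $N(x_0,\epsilon)$. The *analytic centre* is the maximizer of $\sum_i\log[x]_i$ over $F$.

| Starting point | Lower bound | Upper bound |
|---|---|---|
| strictly feasible | $c\,\Lambda^{-5}\epsilon^{-p/(p+2)}$, for small $\epsilon$ (Theorem 5) | $C\Lambda^3\epsilon^{-p/(p+2)}$ (Theorem 10) |
| analytic centre | $c_p\,(n/\log^2n)^{p-1/2}$, for large $n$ and $\epsilon\le n^{-3p-5}$ (Theorem 6) | $C_p\,n^{p-1/2}\Lambda$ (Theorem 11) |

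The constants in the lower bounds depend on $\omega$. The examples in the first row have only $O(\min(p,\Lambda)\Lambda^2)$ variables. Thus, with one negative eigenvalue, $O(\sqrt n\,\Lambda)$ steps always suffice from the centre, while another start can require $2^{c\sqrt n}$ steps. Section 4 applies the lower bounds to the primal-dual algorithm.

### 1.4 Properties of quadratics

Let $q(d)=\frac12\langle d,Hd\rangle$ and $\mathcal D=F-F$. For $x,x'\in F$ and $\theta\in[0,1]$,

$$f(x+\theta(x'-x))=(1-\theta)f(x)+\theta f(x')-\theta(1-\theta)q(x'-x). \tag{1.3}$$

Taking $\theta=\frac12$ gives $|q|\le4R$ on $\mathcal D$, and hence

$$|f(x+\theta(x'-x))-f(x)|\le5\theta R,\qquad|\langle g(x),x'-x\rangle|\le5R. \tag{1.4}$$

For $d,d'\in\mathcal D$, it follows that $|\langle g(x),d\rangle|\le10R$ and, by polarization, $|\langle d,Hd'\rangle|\le16R$. If $x,x'\in F$ and $x'-x\in\theta\mathcal D$, we therefore have

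$$f(x')\le f(x)+10\theta R,\qquad\chi(x')\le\chi(x)+26\theta R. \tag{1.5}$$

These estimates hold for any quadratic on any polytope, with $R$ its range.

## 2 Lower bounds

We build a long winding valley in the level set. Its walls must be too high to step across, and it must contain no approximate critical point before its end.

The walls come from the convex hull of a lifted monotone graph, as in the representation of monotone operators going back to Fitzpatrick (1988). The turns multiply under composition of zigzag functions, as in Telgarsky (2016). Approximate critical points are excluded by rounding each corner with a geometric progression.

### 2.1 The staircase

Fix integers $r,M\ge1$ and a level $\lambda\ge1$. Set

$$J=\lceil30\sqrt\lambda/\omega\rceil,\qquad\zeta=\frac1{2r+2},\qquad\eta=2^{-M}.$$

Let $d(a)$ be the distance from the integer $a$ to the nearest multiple of $2M$. Define $u_0=v_0=0$ and

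$$u_a-u_{a-1}=2^{-d(a)},\qquad v_a-v_{a-1}=2^{d(a)-M}.$$

These increments lie in $(0,1]$ and have product $\eta$. Consecutive increments of either sequence differ by a factor of two. Any $2M$ consecutive increments of either sequence have the same sum $\sigma\in[1,3]$, so that

$$\Big|u_a-\frac{\sigma a}{2M}\Big|\le\sigma,\qquad\Big|v_a-\frac{\sigma a}{2M}\Big|\le\sigma. \tag{2.1}$$

For an integer $\ell\ge2$, put

$$K=2(r+1)\ell JM,\qquad\tau_j=\zeta+j(1-2\zeta)/\ell\quad(0\le j\le\ell).$$

Define $Z:[0,1]\to[0,1]$ by $Z(\tau_j)=1$ if $\ell-j$ is even and $Z(\tau_j)=0$ otherwise. Let $Z$ be affine between consecutive nodes, and constant on $[0,\zeta]$ and on $[1-\zeta,1]$. Its Lipschitz constant is

$$S=\ell(1+1/r)=K/(2rJM).$$

Let $P(\ell)\subset\mathbf R^5$ be the convex hull of the points

$$y^{(a)}=(a/K,\ Z(a/K),\ u_a,\ v_a,\ u_av_a),\qquad0\le a\le K.$$

We write its points as $y=(t,h,U,V,W)$. We call $t$ the *input*, $h$ the *output*, and $E(y)=W-UV$ the *energy*.

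Every $y\in P(\ell)$ can be represented as $\mathbb E\,y^{(a)}$ for a random index $a$. If $\tilde a$ is an independent copy of $a$, then

$$E(y)=\tfrac12\mathbb E[(u_a-u_{\tilde a})(v_a-v_{\tilde a})],\qquad\text{so that}\qquad0\le E(y)\le18r^2\ell^2J^2. \tag{2.2}$$

### 2.2 Properties of the staircase

Two points of a convex set $P$ are *$\omega$-close* if they can be labelled $y,y'$ so that $y'\in\omega y+(1-\omega)P$. A finite sequence of numbers *crosses* if one of its end terms is at most $\zeta$ and the other is at least $1-\zeta$. We first show that, at low energy, one crossing of the input forces $\ell$ crossings of the output.

**Lemma 1** *Consider a finite sequence in $P(\ell)$ with energies at most $\lambda$, whose consecutive terms are $\omega$-close and whose inputs cross. Then there are index intervals $I_1,\dots,I_\ell$, no two sharing a step, such that $t\le\tau_j$ throughout $I_j$, $h\le\zeta/2$ at one end of $I_j$, and $h\ge1-\zeta/2$ at the other.*

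**Proof.** The product in (2.2) is at least $\lfloor|a-\tilde a|/2M\rfloor^2$. Every representation of a point with $E\le\lambda$ therefore satisfies

$$\mathbb E|a-\tilde a|\le2M(1+\sqrt{2\lambda})\le5M\sqrt\lambda .$$

By Jensen's inequality,

$$\mathbb E|a/K-t|\le\beta\stackrel{\rm def}{=}5M\sqrt\lambda/K. \tag{2.3}$$

Suppose that $y'=\omega y+(1-\omega)y''$ for consecutive terms $y,y'$. Represent $y'$ by mixing representations of $y$ and $y''$. Then (2.3) for $y'$ gives $\omega|t-t'|\le\beta$, so the input moves by at most $\beta/\omega$ in each step. Moreover, any term with $|t-\tau_j|\le\beta/\omega$ satisfies

$$|h-Z(\tau_j)|\le S\beta(1+1/\omega)\le\frac{15\sqrt\lambda}{4rJ\omega}\le\frac1{8r}\le\frac\zeta2. \tag{2.4}$$

Reverse the sequence, if necessary, so that it begins with $t\ge1-\zeta$. Let $k_j$ be the first index at which $t\le\tau_j$. Let $I_j$ be the longest interval ending at $k_{j-1}$ on which $t\le\tau_j$. Since $I_j\subseteq[k_j,k_{j-1}]$, the intervals share no step. The input is within $\beta/\omega$ of $\tau_j$ at the beginning of $I_j$, and of $\tau_{j-1}$ at its end. The result follows from (2.4). □

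The next lemma shows that the input can always be moved at almost no first-order cost in energy.

**Lemma 2** *Let $y\in P(\ell)$.*

*(i) If $t'\in[0,1]$ and $|t'-t|\le1/(8K)$, there is a $y'\in P(\ell)$ with input $t'$ such that*

$$|h'-h|\le S|t'-t|\quad\text{and}\quad\langle\nabla E(y),y'-y\rangle\le\eta .$$

*If $t'\le t$, then also $0\le U-U'\le K(t-t')$.*

*(ii) If $E(y)\ge50$, there is a $y'\in P(\ell)$ with input $t$ and $\langle\nabla E(y),y'-y\rangle\le-1$.*

**Proof.** Fix a representation of $y$ and put $\psi_a=(u_a-U)(v_a-V)$, so that $\mathbb E\psi_a=E(y)$. If we change the distribution of $a$ to one representing $y'$, the mean of $\psi_a$ changes by exactly $\langle\nabla E(y),y'-y\rangle$.

For (i), suppose first that $t'\le t$. Let $j$ be the smallest index with $\Pr(a>j)\le\frac14$, and define

$$\alpha=\max(u_a-u_j,0),\qquad\beta=\max(v_a-v_j,0),\qquad\Gamma=\mathbb E[\alpha\beta].$$

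Then $U-u_j\le\mathbb E\alpha$ and $V-v_j\le\mathbb E\beta$. Chebyshev's inequality for increasing functions, conditioned on $a>j$, gives $\mathbb E\alpha\,\mathbb E\beta\le\Gamma/4$.

Move all the probability above $j$ to $j$. The mean of $\psi_a$ changes by

$$-\Gamma+(V-v_j)\mathbb E\alpha+(U-u_j)\mathbb E\beta\le-\Gamma/2 .$$

If $j=0$, the input is now zero. Otherwise index $j$ now has probability above $\frac14$, and we move probability $\frac18$ from $j$ to $j-1$. Write $\delta_u=u_j-u_{j-1}$ and $\delta_v=v_j-v_{j-1}$. Whenever $a>j$, we have $\delta_u\le2\alpha$ and $\delta_v\le2\beta$. Hence

$$\psi_{j-1}-\psi_j=\eta+\delta_u(V-v_j)+\delta_v(U-u_j)\le\eta+4\Gamma .$$

In both cases the total change in the mean of $\psi_a$ is at most $\eta/8$, and the new input is at most $t'$.

Probability has moved only downwards. Thus $h$ changes by at most $S$ times the decrease in $t$, and $U$ decreases by an amount between zero and $K$ times it. We take $y'$ with input $t'$ on the segment from $y$ to the new point. For $t'>t$, apply the same argument to the reversed sequences $-u_{K-a}$ and $-v_{K-a}$.

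For (ii), use the distribution on $\lfloor Kt\rfloor$ and $\lceil Kt\rceil$ with mean $Kt$. At these indices, (2.1) gives $|u_a-U|\le7$ and $|v_a-V|\le7$. The mean of $\psi_a$ therefore changes by at most $49-E(y)$. □

### 2.3 Chains and their standard form

For $m\le r$, define the *chain*

$$Q(\ell_1,\dots,\ell_m)=\{(y_1,\dots,y_m):\ y_i\in P(\ell_i),\ t_{i+1}=h_i\text{ for }i<m\}.$$

Its input is $t_1$ and its energy is $\mathcal E=\sum_iE(y_i)$. Every number in $[0,1]$ is the input of some point of the chain.

The *size* of a polytope is the least number of facets of a polytope that maps affinely onto it. We use two known bounds. The convex hull of a finite union of polytopes of sizes $\nu_i$ has size at most $\sum_i(\nu_i+1)$ (Balas, 1998). The polygon $\operatorname{conv}\{(j,j^2):j=1,\dots,\ell\}$ has size at most $2\log_2\ell+2$ (Bogomolov, Fiorini, Maksimenko and Pashkovich, 2015, Lemma 1). A compactly described parabola is also central to the example of Bach et al. (2026).

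**Lemma 3** *Let $Q=Q(\ell_1,\dots,\ell_m)$, $\Pi=\ell_1\cdots\ell_m$ and $0<\Delta\le1/(48rJM\Pi)$.*

*(i) A sequence in $Q$ with energies at most $\lambda$, whose consecutive terms are $\omega$-close and whose inputs cross, has at least $\Pi$ steps.*

*(ii) If $y\in Q$ and $t'\in[0,1]$ is within $\Delta$ of its input, some $y'\in Q$ with input $t'$ satisfies $\langle\nabla\mathcal E(y),y'-y\rangle\le m\eta$.*

*(iii) If $y\in Q$ and $\mathcal E(y)\ge50m$, some $y'\in Q$ with the same input satisfies $\langle\nabla\mathcal E(y),y'-y\rangle\le-\Delta+m\eta$.*

*(iv) The size of $Q$ is $O(rJM\log\Pi)$.*

**Proof.** Part (i) follows from Lemma 1 by induction, since each crossing takes at least one step.

For (ii), apply Lemma 2(i) to the factors in turn, using each new output as the next input. Let $S_i$ and $K_i$ be the constants of $P(\ell_i)$. Since $(1+1/r)^r<3$, the displacement required of factor $i$ is at most

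$$\Delta S_1\cdots S_{i-1}\le3\Delta\Pi/S_i\le1/(8K_i).$$

For (iii), choose $i$ with $E(y_i)\ge50$, and move $y_i$ a fraction $\Delta$ of the way to the point of Lemma 2(ii). Its output changes by at most $\Delta$, so (ii) applies to the later factors.

For (iv), split the indices $a$ of $P(\ell)$ at $\zeta K$ and $(1-\zeta)K$, and then by their residues modulo $4rJM$. This gives at most $12rJM$ arithmetic progressions, each with at most $\ell$ terms. Along each, $Z(a/K)$ is constant, $a$, $u_a$ and $v_a$ are affine, and $u_av_a$ is quadratic. The corresponding hull is thus an affine image of one of the polygons above. Hence $P(\ell)$ has size $O(rJM\log\ell)$. Sizes are subadditive under products and do not increase when equations are added. □

We next convert a polytope to the form (1.1) while controlling its centre. The device is related to the repeated constraints with which Deza, Nematollahi and Terlaky (2008) steer the central path.

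**Lemma 4** *Let $Q$ be a polytope of positive dimension and size $\nu$, let $y^*\in Q$, and let $n>\nu$. There are a set $F=\{x:Ax=b,\ x\ge0\}\subseteq[0,1]^n$, with $A$ of full rank, and a linear map $T$ with $TF=Q$, having the following property. For each $\theta\in(0,1)$, some strictly positive $x(\theta)\in F$ satisfies*

$$Tx(\theta)\in(1-\theta)y^*+\theta Q,$$

*and $x(\nu/n)$ is the analytic centre of $F$.*

**Proof.** Using scaled slacks as coordinates, write $Q=T_0F_0$, where

$$F_0=\{w:A_0w=b_0,\ w\ge0\}\subseteq[0,1]^\nu,$$

$A_0$ has full row rank, and $F_0$ has analytic centre $w_0>0$. Boundedness forces $b_0\ne0$, so $T_0$ may be taken linear. With $e$ the vector of ones in $\mathbf R^{n-\nu}$, set

$$F=\{(w,w')\ge0:\ A_0w+\langle e,w'\rangle b_0=b_0\},\qquad T(w,w')=T_0w+\langle e,w'\rangle y^*.$$

If $\langle e,w'\rangle>1$, then $w+(\langle e,w'\rangle-1)w_0$ would be a nonzero recession direction of $F_0$. Hence $F$ consists of the pairs with $w\in\theta F_0$, $w'\ge0$ and $\langle e,w'\rangle=1-\theta$, for $\theta\in[0,1]$.

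For fixed $\theta$, the sum of logarithms is maximized at $x(\theta)=(\theta w_0,(1-\theta)e/(n-\nu))$. Its value there is $\nu\log\theta+(n-\nu)\log(1-\theta)$ plus a constant, and this is largest at $\theta=\nu/n$. □

Given a quadratic $\varphi$ on $Q$, we take $f=\varphi\circ T$. Because $TF=Q$, both $R$ and $\chi$ may be computed from $\varphi$ and $Q$. The first condition in (1.2) says that $x_{k+1}\in\omega x_k+(1-\omega)F$, so consecutive iterates have $\omega$-close images. Finally, suppose that the quadratic part of $\varphi$ is a sum of at most $p$ products of two linear forms. Then that of $f$ vanishes on a subspace of codimension at most $p$, and AS2 holds.

### 2.4 The dependence on the accuracy

**Theorem 5** *There are constants $c,C,\epsilon_0>0$, depending only on $\omega$, with the following property. For all $p\ge1$ and $\epsilon\le\epsilon_0$, some problem satisfying AS1 and AS2, with $n\le C\min(p,\Lambda)\Lambda^2$, has a strictly feasible point $x_0$ such that*

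$$N(x_0,\epsilon)\ge c\,\Lambda^{-5}\epsilon^{-p/(p+2)}.$$

*The point $x_0$ can be made the analytic centre if instead $n\le C\Lambda^6\epsilon^{-2/(p+2)}$ is allowed.*

**Proof.** For a constant $c_1\in(0,1]$ chosen below, set

$$L=\Big\lfloor\frac p{p+2}\log_2\frac{c_1}{\epsilon\Lambda^5}\Big\rfloor,\qquad r=\min(p,L),\qquad\lambda=3 .$$

For small $\epsilon$ we have $1\le L\le\Lambda$, uniformly in $p$. Choose $\ell_1,\dots,\ell_r$ from $\{2^{\lfloor L/r\rfloor},2^{\lceil L/r\rceil}\}$ with product $2^L$. Put

$$M=2\lceil\log_2(96r^2J2^L)\rceil=O(L),\qquad\Delta=\frac1{48rJM2^L}.$$

Since $2^{M/2}\ge M$, we have $r\eta\le\Delta/2$.

On $Q=Q(\ell_1,\dots,\ell_r)$, take $\varphi=t_1+\mathcal E$. Its quadratic part is $-\sum_iU_iV_i$, so AS2 holds. By (2.2),

$$0\le\varphi\le\bar R\stackrel{\rm def}{=}\lceil73r^3J^24^{L/r}\rceil .$$

At any point with $t_1\ge\zeta$, Lemma 3(ii) with $t'=t_1-\Delta$ gives $\chi\ge\Delta-r\eta\ge\Delta/2$. Using $4^{L/r}\le4\cdot4^{L/p}$, we find a constant $c_2>0$, depending only on $\omega$, such that

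$$\frac{\Delta}{2\bar R}\ge\frac{c_2}{L^5\,2^{L(p+2)/p}}\ge\frac{c_2}{c_1}\,\epsilon .$$

Choose $c_1<c_2$. Then $\epsilon R<\Delta/2<1$, and every $\epsilon$-critical point has $t_1<\zeta$.

Let $y^*\in Q$ consist of the last generating point of each factor, so that it has input one and energy zero. Apply Lemma 4 and take $x_0=x(\theta)$ with $\theta=1/(5\bar R)$. The initial input is at least $1-\theta\ge1-\zeta$, and (1.4) gives $f(x_0)\le2$. Every admissible sequence therefore has $\mathcal E\le3$. By Lemma 3(i),

$$N(x_0,\epsilon)\ge2^L\ge\tfrac12c_1\Lambda^{-5}\epsilon^{-p/(p+2)} .$$

The size of $Q$ is $\nu=O(rL^2)$. The two assertions follow by taking $n=\nu+1$ and $n=5\bar R\nu$, respectively. □

### 2.5 The dependence on the dimension from the centre

To obtain the sharp power of $n$, we shrink all but the first factor of the chain to a point at the start. The energy of these factors then grows quadratically with the distance from the start, which allows each of them many more turns.

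**Theorem 6** *Fix $p\ge1$ and $\omega$. There is a $c_p>0$ such that, for all sufficiently large $n$, some problem in $n$ variables satisfying AS1 and AS2, with analytic centre $x_0$, has*

$$N(x_0,\epsilon)\ge c_p\,(n/\log^2n)^{p-1/2}\qquad\text{for all }\epsilon\le n^{-3p-5}.$$

**Proof.** Implied constants depend only on $p$ and $\omega$. Let $\ell$ be the largest multiple of four with $\ell^2\le c_3n/\log^2n$, for a small constant $c_3$ chosen below. Use the construction of Section 2.1, with $\omega/2$ in place of $\omega$ and with

$$r=p,\qquad\lambda=12+50p,\qquad M=\lceil(6p+6)\log_2\ell\rceil .$$

Let $Q=Q(\ell^2,\dots,\ell^2)$ have $p-1$ factors, and write $t(y)$ for the input of $y\in Q$. When $p=1$, take $Q=[0,1]$, $t(y)=y$ and $\mathcal E=0$.

Let $K$ be the constant of $P(\ell)$. For $y_1\in P(\ell)$, put $s=1-U_1/u_K\in[0,1]$. Define

$$Q^*=\{(y_1,sy):\ y_1\in P(\ell),\ y\in Q,\ \ s+h_1-1\le s\,t(y)\le h_1\}, \tag{2.5}$$

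$$\varphi=t_1+E(y_1)+s^2(\mathcal E(y)-50p).$$

The pairs $(s,sy)$ form a pyramid over $Q$, and the inequalities in (2.5) are linear in $y_1$ and $\hat y=sy$. Hence $Q^*$ is a polytope of size $\nu=O(\log^2\ell)$. In these variables,

$$s^2\mathcal E(y)=\sum_i(s\hat W_i-\hat U_i\hat V_i).$$

Every quadratic term of $\varphi$ other than the $p-1$ products $\hat U_i\hat V_i$ contains the factor $U_1$, so AS2 holds. By (2.2), both $R$ and $R'=\max(50p,\max_Q\mathcal E)$ are $O(\ell^4)$.

We first bound $\chi$ at points with $t_1\ge\zeta$. Put

$$\Delta=\frac1{48pJM\ell^{2p-1}}\le\frac1{8K},\qquad s_0=\frac{\Delta}{14R'},\qquad\delta=s_0^2\Delta .$$

The derivative of $\varphi$ at $(y_1,sy)$ along the vector leading to $(y_1',s'y')$ is

$$D=t_1'-t_1+\langle\nabla E(y_1),y_1'-y_1\rangle+2s(s'-s)(\mathcal E(y)-50p)+ss'\langle\nabla\mathcal E(y),y'-y\rangle .$$

We show, in three cases, that some point of $Q^*$ gives $D\le-\delta+p\eta$.

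Suppose first that $s\le s_0$. Take $y_1'$ from Lemma 2(i) with $t_1'=t_1-\Delta$, and take any $y'\in Q$ with input $h_1'$. This satisfies (2.5). By (1.4), the last two terms of $D$ total at most $7sR'\le\Delta/2$. Hence $D\le-\Delta/2+\eta$.

Suppose next that $s>s_0$ and $\mathcal E(y)>50p$. Keep $y_1$ and take $y'$ from Lemma 3(iii). Then $D\le-s^2\Delta+p\eta$.

Suppose finally that $s>s_0$ and $\mathcal E(y)\le50p$. Take $y_1'$ from Lemma 2(i) with $t_1'=t_1-\delta$, so that

$$0\le s'-s\le K\delta,\qquad|h_1'-h_1|\le K\delta .$$

The values of $s\,t(y)$ allowed by (2.5) form the interval $[\max(0,s+h_1-1),\min(s,h_1)]$, whose ends move by at most $2K\delta$. There is thus an allowed new input $t'$ with $|s't'-s\,t(y)|\le2K\delta$. It satisfies

$$|t'-t(y)|\le3K\delta/s_0=3Ks_0\Delta\le\Delta,$$

so Lemma 3(ii) supplies $y'$. The term of $D$ containing $s'-s$ is nonpositive, and $D\le-\delta+p\eta$.

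Now $1/\delta=O(M^3\ell^{6p+5})$, while $\eta$ and $\epsilon R$ are $O(\ell^{-6p-6})$. For large $n$, therefore, $\epsilon R<\delta-p\eta<1$. Every $\epsilon$-critical point then has $t_1<\zeta$.

It remains to count the steps. Apply Lemma 4 to $Q^*$ with $y^*=(y^{(K)},0)$, and put $\theta=\nu/n=O(c_3/\ell^2)$. At the centre, $t_1\ge1-\theta$ and $s\le\theta$. By (1.4) and (2.2), also $E(y_1)=O(\theta\ell^2)$ and $s^2\mathcal E(y)=O(\theta^2\ell^4)$. Choose $c_3$ so that $\theta\le\zeta$ and $f(x_0)\le2$.

An admissible sequence then has $\varphi\le3$. Consequently $E(y_1)\le\lambda$ throughout, and $\mathcal E(y)\le\lambda$ whenever $s\ge\frac12$. If the sequence ends at an $\epsilon$-critical point, Lemma 1 applies to its components $y_1$.

Consider an interval $I_j$ with $j\le\ell/4$. On it $t_1\le\tau_j\le\frac38$, so (2.1) gives

$$s\ge1-t_1-2M/K\ge\tfrac12 .$$

By (2.5) and the values of $h_1$ at the ends of $I_j$, the inputs $t(y)$ cross on $I_j$. Each step has the form

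$$(s',s'y')=\omega(s,sy)+(1-\omega)(s'',s''y''),$$

so $y'$ is a convex combination of $y$ and $y''$ with weight $\omega s/s'\ge\omega/2$ on $y$. Lemma 3(i) shows that $I_j$ contains at least $\ell^{2p-2}$ steps. The total is at least $\ell^{2p-1}/4$, as required. □

## 3 Upper bounds

We now show that neither exponent can be increased. Throughout this section, AS1 and AS2 hold and $x_0$ is strictly feasible. We find a polygonal path with few segments in

$$\mathcal L=\{x\in F:f(x)\le f(x_0)\},$$

and then follow it by interior steps.

**Lemma 7** *Let $w_0,\dots,w_m$ be the vertices of a polygonal path in $\mathcal L$, with $w_0\ge x_0/2$ and $\chi(w_m)\le\epsilon R/2$. Then $N(x_0,\epsilon)\le1+m(\Lambda+7)$.*

**Proof.** Step to $w_0$. For $i=1,\dots,m$, apply the map $x\mapsto(x+w_i)/2$ exactly $\lceil\log_2(52/\epsilon)\rceil$ times. All these steps satisfy $x_{k+1}\ge x_k/2$.

Put $\theta=\epsilon/52$. Stage $i$ ends in $w_i+\theta\mathcal D$. Every iterate of that stage therefore differs from a point of $[w_{i-1},w_i]$ by an element of $\theta\mathcal D$. The result follows from (1.5). □

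The next lemma adapts Auerbach's determinant argument, so that its bound does not depend on $n$.

**Lemma 8** *Let $R^-=\max_{\mathcal D}(-q)$. There are linear maps $B$ and $Y$ on the nullspace of $A$, with $Y$ taking values in $\mathbf R^p$, such that*

$$q(d)=\|Bd\|^2-\|Yd\|^2,\qquad\text{and}\qquad\|Yd\|\le p\sqrt{R^-}\ \text{ for }d\in\mathcal D.$$

**Proof.** Let $m\le p$ be the number of negative eigenvalues. If $m=0$, take $Y=0$. Otherwise choose $d_1,\dots,d_m\in\mathcal D$ to maximize the determinant of $G=(-\langle d_i,Hd_j\rangle)$, subject to $G$ being positive semidefinite. The maximum is positive by AS1.

Let $\bar d=\sum_i\alpha_i(d)d_i$ be the $H$-orthogonal projection of $d$ onto the span of the $d_i$. Then $q(d)=q(\bar d)+q(d-\bar d)$. The last term is nonnegative, since otherwise there would be $m+1$ negative eigenvalues. Choose $B$ and $Y$ so that $\|Bd\|^2=q(d-\bar d)$ and $\|Yd\|^2=-q(\bar d)$.

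For $d\in\mathcal D$, replace $d_i$ by $d_i+\theta(d-d_i)$. The derivative of $\log\det G$ at $\theta=0$ is $2(\alpha_i(d)-1)$, and it must be nonpositive. As $\mathcal D$ is symmetric and convex, $|\alpha_i(d)|\le1$ and $\bar d\in m\mathcal D$. Hence $-q(\bar d)\le m^2R^-$. □

Given $\delta>0$, call a set *$\delta$-separated* if $q(x-x')<-4\delta$ for all distinct $x,x'$ in it.

**Lemma 9** *Let $\mathcal C$ be a connected component of $\{x\in F:f(x)\le f(x_0)-\delta\}$, and let $\mathcal C_0\subseteq\mathcal C$ be nonempty. Suppose that every $\delta$-separated subset of $\mathcal C\setminus\mathcal C_0$ has at most $m$ points. Then a polygonal path in $\mathcal L$ with at most $2m$ segments joins $\mathcal C_0$ to a point with $\chi=0$.*

**Proof.** Let $x^*$ minimize $f$ on the compact set $\mathcal C$. Then $\chi(x^*)=0$, because a short feasible descent segment from $x^*$ would stay in $\mathcal C$.

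Call $x,x'\in\mathcal C$ adjacent if $q(x-x')\ge-4\delta$. By (1.3), the segment between adjacent points lies in $\mathcal L$. Nearby points are adjacent and $\mathcal C$ is connected, so this graph is connected. On a shortest graph path from $\mathcal C_0$ to $x^*$, the vertices at odd distance from the start form a $\delta$-separated subset of $\mathcal C\setminus\mathcal C_0$. The path thus has at most $2m$ edges. □

**Theorem 10** *Under AS1 and AS2, every strictly feasible $x_0$ satisfies*

$$N(x_0,\epsilon)\le1+35\Lambda^2(\Lambda+7)\,\epsilon^{-p/(p+2)} .$$

**Proof.** At a point $w\in F$, let $d$ minimize

$$\pi(d)=\langle g(w),d\rangle+\max(q(d),0)$$

over $F-w$. Then $\pi(d)\le0$, and $f(w+\theta d)\le f(w)+\theta\pi(d)$ for $\theta\in[0,1]$.

First-order optimality gives an $\alpha\in[0,1]$ such that $w+d$ minimizes $\langle g(w)+\alpha Hd,\cdot\rangle$ over $F$. Here $\alpha=1$ if $q(d)>0$ and $\alpha=0$ if $q(d)<0$. If $q(d)=0$, the minimax theorem supplies $\alpha$. In all cases,

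$$\chi(w+\alpha d)=-(1-\alpha)\big(\langle g(w),d\rangle+2\alpha q(d)\big)=-(1-\alpha)\pi(d).$$

Thus either the segment $[w,w+d]$ contains a point with $\chi\le\epsilon R/2$, or traversing it reduces $f$ by more than $\epsilon R/2$.

Repeat this construction from $x_0$, and let $\delta>0$. Within $\lceil2\delta/(\epsilon R)\rceil$ segments, we either obtain a path suitable for Lemma 7 or reach a point $w$ with $f(w)\le f(x_0)-\delta$.

Put $\rho=\epsilon^{-1/(p+2)}$. If $\rho<2$, take $\delta=2R$. The second outcome is then impossible, and the path has at most $4/\epsilon+1\le17\rho^p$ segments.

If $\rho\ge2$, then $p\le\Lambda$, and we take $\delta=16p^2R/\rho^2$. The construction uses at most $32p^2\rho^p+1$ segments. By Lemma 8 and $R^-\le4R$, the map $x\mapsto Y(x-x_0)$ sends $F$ into a ball of radius $2p\sqrt R$. It sends a $\delta$-separated set to points more than $2\sqrt\delta$ apart. Comparing volumes, such a set has at most

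$$\big(1+2p\sqrt{R/\delta}\big)^p=(1+\rho/2)^p\le\rho^p$$

points. In the second outcome, Lemma 9 with $\mathcal C_0=\{w\}$ therefore completes the path with at most $2\rho^p$ further segments.

In every case there are at most $35\Lambda^2\rho^p$ segments, and Lemma 7 applies. □

**Theorem 11** *Assume AS1 and AS2, and suppose that $x\le\kappa x_0$ for all $x\in F$. Then*

$$N(x_0,\epsilon)\le C_p\,\kappa^{p-1/2}\Lambda,$$

*where $C_p$ depends only on $p$. If $x_0$ is the analytic centre, one may take $\kappa=n$.*

**Proof.** The optimality condition for the centre is $\sum_i[x]_i/[x_0]_i=n$ for all $x\in F$. This proves the last assertion.

Let $w$ minimize $f$ on $\{x\in F:x\ge x_0/2\}$, and put $\delta=f(x_0)-f(w)$. If $\delta=0$, then $\chi(x_0)=0$, so assume that $\delta>0$.

For $d\in\mathcal D$, both points $x_0\pm d/(2\kappa)$ lie in this set. Averaging their objective values gives $R^-\le4\kappa^2\delta$. If $d=x-x_0$ with $x\in F$, the set also contains $x_0+d/2$, so

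$$\tfrac12\langle g(x_0),d\rangle+\tfrac14q(d)\ge-\delta,\qquad-\frac1{2\kappa}\langle g(x_0),d\rangle+\frac1{4\kappa^2}q(d)\ge-\delta .$$

Adding $\kappa$ times the second inequality to the first gives $q(x-x_0)\ge-4\kappa\delta$.

In Lemma 9, let $\mathcal C$ be the component containing $w$, and let

$$\mathcal C_0=\{w\}\cup\{x\in\mathcal C:q(x-x_0)\ge0\}.$$

For $x\in\mathcal C\setminus\mathcal C_0$, write $\alpha=\|Y(x-x_0)\|$ and $\beta=\|B(x-x_0)\|$. Our estimates and Lemma 8 give

$$\alpha\le2p\kappa\sqrt\delta,\qquad0<\alpha^2-\beta^2\le4\kappa\delta. \tag{3.1}$$

Partition the unit sphere of $\mathbf R^p$ into $O(\kappa^{p-1})$ sets of diameter at most $1/(2p\kappa)$, where the implied constant depends on $p$. Classify the points of a $\delta$-separated subset of $\mathcal C\setminus\mathcal C_0$ by the direction of $Y(x-x_0)$. For two points of one class, (3.1) gives

$$\|Y(x-x')\|^2\le(\alpha-\alpha')^2+\frac{\alpha\alpha'}{4p^2\kappa^2}\le(\alpha-\alpha')^2+\delta .$$

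Since $\|B(x-x')\|\ge|\beta-\beta'|$, separation implies that

$$\big[(\alpha+\beta)-(\alpha'+\beta')\big]\big[(\alpha-\beta)-(\alpha'-\beta')\big]>3\delta .$$

A class with $j$ points can therefore be ordered so that the positive numbers $\alpha+\beta$ and $\alpha-\beta$ both increase. The Cauchy–Schwarz inequality, applied to their increments, shows that the last point has $\alpha^2-\beta^2\ge3\delta(j-1)^2$. By (3.1), $j\le1+2\sqrt\kappa$.

Lemma 9 now gives a path with $O(\kappa^{p-1/2})$ segments starting in $\mathcal C_0$. If it starts at $w$, Lemma 7 applies directly. Otherwise we first add the segment from $x_0$, which lies in $\mathcal L$ by (1.3). □

## 4 The primal-dual algorithm and further comments

### 4.1 The first barrier subproblem

We need only the following properties of the algorithm of Conn, Gould and Toint (1996), started at a feasible point.

1. The iterates remain feasible and satisfy $x_{k+1}\ge\omega(\mu_k)x_k$, where $\mu_k$ is the barrier parameter.
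2. For fixed $\mu$ and penalty parameter $\rho$, the merit function $f(x)+\frac12\rho(\xi+1)^2-\mu\sum_i\log[x]_i$ does not increase. Here $\xi$ is an artificial variable with $\xi_0=1$.
3. Neither $\mu$ nor $\rho$ changes until their tests (1.60) and (1.61) both hold. These tests imply that some $z>0$ satisfies $\langle x,z\rangle\le n\theta^{\rm C}\mu$, with $g(x)-z$ within distance $\theta^{\rm DF}\mu$ of the range of $A^T$.

**Corollary 12** *Fix the parameters of the algorithm and let $\omega=\min(\omega(\mu_0),\frac12)$. Take a problem constructed in Theorem 5 or 6, with its $x_0$, $\epsilon$ and $R$. Multiply its objective by any $\gamma$ such that*

$$\gamma\epsilon R\ge2\rho_0+\mu_0\Big(n\theta^{\rm C}+\sqrt n\,\theta^{\rm DF}-\sum_i\log[x_0]_i\Big).$$

*Then the algorithm, started at $x_0$, takes at least $N(x_0,\epsilon)$ steps before it first reduces $\mu$. This holds for all Hessian modifications, directions of negative curvature and dual updates that preserve properties 1–3.*

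**Proof.** Let $x_k$ be the first iterate passing both tests. If there is none, $\mu$ is never reduced. Since $F\subseteq[0,1]^n$, property 2 gives

$$\gamma f(x_j)\le\gamma f(x_0)+2\rho_0-\mu_0\sum_i\log[x_0]_i\qquad(j\le k).$$

Hence $x_0,\dots,x_k$ is admissible. The diameter of $F$ is at most $\sqrt n$, so property 3 gives

$$\gamma\chi(x_k)\le(n\theta^{\rm C}+\sqrt n\,\theta^{\rm DF})\mu_0\le\gamma\epsilon R .$$

Thus $x_k$ is $\epsilon$-critical and $k\ge N(x_0,\epsilon)$. □

Their convergence theorem also assumes bounded derivatives, and a barrier function bounded below, on the whole orthant. To meet these assumptions, replace $f$ by $\psi f+(1-\psi)\sum_i[x]_i$, where $\psi$ is smooth, compactly supported and equal to one near $[0,1]^n$. This changes no iterate.

### 4.2 Other barrier schedules

Suppose that a feasible method starts at the analytic centre, never increases $\mu_k$, and takes steps that do not increase the current function $f-\mu_k\sum_i\log[x]_i$. Consider

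$$f(x_k)-f(x_0)+\mu_k\sum_i\log([x_0]_i/[x_k]_i).$$

The sum is nonnegative, so neither a step nor a reduction of $\mu_k$ increases this quantity. It is initially zero, and hence $f(x_k)\le f(x_0)$. For such a method with fixed $\omega$, our lower bounds from the centre hold for every $\mu_0$ and every schedule, without scaling.

### 4.3 Other descent methods

The lower bounds use the first condition of (1.2) only through $\omega$-closeness. The midpoint of a segment is $\frac12$-close to both its ends. Up to a factor of two, the bounds therefore also hold for every feasible sequence from $x_0$ whose segments lie in $\mathcal L$, even if it touches the boundary. This covers every feasible method with $\langle g(x_k),x_{k+1}-x_k\rangle\le0$ and $f(x_{k+1})\le f(x_k)$.

Some restriction on the steps is necessary. If $\omega\le\epsilon/26$ were allowed, then by (1.5) a single admissible step towards a global minimizer would reach an $\epsilon$-critical point.

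## 5 Conclusion

For admissible sequences on quadratic programs over a polytope with $p$ negative eigenvalues, the worst-case exponent of $1/\epsilon$ is $p/(p+2)$. From the analytic centre, the worst-case exponent of $n$ is $p-\frac12$. A better treatment of negative curvature may help greatly on particular problems, but it cannot overcome these lower bounds.

The sequences of Section 3 need not be monotone and use global information. We do not claim that a primal-dual method generates them. It remains open how closely a method that solves one linear system per step can approach their length.
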